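# POLYHEDRICITY AT OPTIMAL CONTROLS: STRONG STATIONARITY FOR GRADIENT-CONSTRAINED ELLIPTIC MPECs ON PLANAR AND CONVEX DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of the variational inequality for the Laplacian with the constraint $\nabla y\in\psi K$ on a bounded Lipschitz domain. Here $K$ is any convex body with the origin in its interior, and $\psi$ is smooth, positive, and superharmonic, e.g., constant. In the first part, the control cost is the squared $L^2$-distance to a constant $c$. Every local minimizer is shown to solve a double obstacle problem. In two dimensions, this makes the constraint set polyhedric at the minimizer. Hence the solution mapping is Hadamard directionally differentiable there, and strong stationarity holds without a curvature term or any assumption on multipliers. The same holds on convex domains of any dimension if $\psi$ is constant and $c=0$. For a convex state cost, the MPEC is then equivalent to a convex program and has exactly one local minimizer. The second part shows that the assumption on the cost cannot be dropped. For $\psi\equiv1$, every polytope $K$, and every dimension $n\ge2$, we construct a tracking problem with an arbitrarily small nonconstant reference control whose unique global minimizer is not strongly stationary. In particular, bounds on the maximum norm of the gradient do not define a polyhedric set.

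**Key words.** elliptic MPEC, pointwise gradient constraints, strong stationarity, polyhedricity, hidden convexity, elastoplastic torsion

**AMS subject classifications.** 49J40, 49J53, 49K20, 90C33

## 1. Introduction.

Pointwise gradient constraints describe yield conditions in elastoplasticity, the standard example being the torsion of a bar with planar cross section $\Omega$. The state $y=S(u)$ produced by a load $u$ solves

$$u\in-\Delta y+N_M(y),\qquad M:=\{y\in H_0^1(\Omega)\mid \nabla y(x)\in\psi(x)K\ \text{a.e.}\},\tag{1}$$

where $K\subset\mathbb R^n$ is a convex body and $N_M$ is the normal cone. Controlling the state leads to the mathematical program with equilibrium constraints (MPEC)

$$\min\ J(u,y):=j(y)+\frac\alpha2\|u-u_d\|_{L^2}^2\quad\text{s.t.}\quad u\in L^2(\Omega),\ y=S(u).\tag{2}$$

For the obstacle problem, Mignot and Puel [14] derived the optimality system now called strong stationarity, and they named gradient constraints as an open problem class. Their result rests on the polyhedricity of the constraint set, which makes $S$ directionally differentiable [11, 13]. Without polyhedricity, directional differentiability amounts to the existence of a second-order epiderivative [6, 8], which is hard to establish.

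Hintermüller and Surowiec [12] took up gradient constraints for two norms. For the Euclidean norm, they state an optimality system with a curvature term, assuming a bounded lower-level multiplier. For the maximum norm, they assert that $M$ is polyhedric and that every local minimizer is strongly stationary [12, Propositions 5.5 and 5.7]. That argument treats the projection onto the box-constrained gradient fields as if it acted pointwise. It has since become known that polyhedricity can be lost under intersections [19] and for pointwise bounds in dual spaces [7].

These approaches study $S$ at an arbitrary load and use optimality only afterwards. We reverse the order. Many controls produce the same state, and a local minimizer must use the cheapest one. For $\psi$ smooth, positive, and superharmonic, this observation leads to the first two of our three results.

(i) Let $u_d\equiv c$ be constant; the classical cost has $c=0$. Then every local minimizer of (2) solves a double obstacle problem. If $n=2$, then $M$ is polyhedric at every local minimizer and strong stationarity holds, for every $K$ and every bounded Lipschitz domain (Theorem 5.1). This answers the question of Mignot and Puel for the Laplacian with the classical cost, in the dimension of the torsion model and for all norms at once.

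(ii) Let $\Omega$ be convex, $\psi$ constant, and $u_d=0$. Then, in every dimension, the lower-level multiplier vanishes at local minimizers. If $j$ is convex, the MPEC is equivalent to a convex program, and strong stationarity characterizes its unique local minimizer (Theorem 5.2). The equivalence persists under constant control bounds admitting $u=0$ and under $L^1$-costs.

(iii) If $\psi\equiv1$, $K$ is a polytope, and $n\ge2$, then strong stationarity fails for some tracking problems with arbitrarily small nonconstant $u_d\in L^2(\Omega)$ (Theorem 6.1). Thus the two assertions of [12] on the maximum norm are false in general, and the polyhedricity in (i) is a consequence of optimality.

For constant $u_d$ and $n\ge3$, we do not settle strong stationarity outside condition (H) of section 3, which covers case (ii).

Several ingredients have a history. The equivalence of (1) with an obstacle problem for *constant* loads is due to Brezis and Sibony [3]; see [15, 16, 17] for extensions. It fails for general loads, and optimal controls are usually not constant. We apply the comparison argument of this literature to a resolvent instead. On convex domains, resolvents were used by Brezis and Stampacchia [4] to prove regularity. For the obstacle problem, Christof and Wachsmuth [9] already minimized over the controls producing a given state and obtained unique solvability for subharmonic obstacles. There the minimization is pointwise, whereas for (1) it is nonlocal.

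The paper is organized as follows. Section 2 collects notation and two elementary tools. Section 3 identifies the cheapest control of a state, and section 4 proves the planar polyhedricity theorem. The optimality conditions, including a pointwise system, follow in section 5. Section 6 contains the counterexample.

## 2. Notation and basic concepts.

**Assumptions and notation.** Throughout, we assume the following:

- $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain;
- $K$ is compact and convex with $0\in\operatorname{int}K$, and $\gamma(h):=\max_{\xi\in K}\xi\cdot h$;
- $\psi\in C^2(\mathbb R^n)$ is positive, and $\Delta\psi\le0$ in a neighborhood of $\overline\Omega$;
- $j:H_0^1(\Omega)\to\mathbb R$ is Fréchet differentiable, $\alpha>0$, and $u_d\in L^2(\Omega)$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ with $H_0^1(\Omega)$. The latter space carries the norm $\|\nabla\cdot\|$, so that $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ is nonexpansive. Local optimality refers to the $L^2$-topology of the controls.

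Functions in $H_0^1(\Omega)$ are extended by zero. The elements of $M$ are then uniformly Lipschitz on $\mathbb R^n$. The set $M$ is compact in the uniform norm and closed under maxima and minima. It therefore has a largest element $\rho^+$ and a smallest element $\rho^-$, with $\rho^-<0<\rho^+$ in $\Omega$. For $\psi\equiv1$,

$$\rho^+(x)=\min_{b\notin\Omega}\gamma(x-b),\qquad\rho^-(x)=-\min_{b\notin\Omega}\gamma(b-x).\tag{3}$$

We define the double obstacle set

$$O:=\{y\in H_0^1(\Omega)\mid\rho^-\le y\le\rho^+\}\supset M.$$

For $y\in M$ we have $N_O(y)\subset N_M(y)$. The elements of $N_O(y)$ will be called *obstacle normals*.

**Variational analytic concepts.** For $y\in M$, the radial cone is $R_M(y):=\mathbb R_+(M-y)$, and the tangent cone $T_M(y)$ is its closure. For $v\in N_M(y)$, the critical cone and the face exposed by $v$ are

$$\mathcal K(y,v):=T_M(y)\cap\{v\}^\perp,\qquad F(y,v):=\{z\in M\mid\langle v,z-y\rangle=0\}.$$

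We call $M$ *polyhedric at* $(y,v)$ if $R_M(y)\cap\{v\}^\perp=\mathbb R_+(F(y,v)-y)$ is dense in $\mathcal K(y,v)$. By the theorem of Mignot and Haraux [11, 13], $S$ is then Hadamard directionally differentiable at $u=-\Delta y+v$, and $d=S'(u;h)$ is the solution of

$$h\in-\Delta d+N_{\mathcal K(y,v)}(d).\tag{4}$$

As in [12, Theorem 4.6], a feasible pair $(\bar u,\bar y)$ with $\bar v:=\bar u+\Delta\bar y$ is *strongly stationary* if there are $p$ and $r$ with

$$\alpha(\bar u-u_d)+p=0,\qquad j'(\bar y)+r+\Delta p=0,\tag{5}$$

$$p\in\mathcal K(\bar y,\bar v),\qquad r\in[\mathcal K(\bar y,\bar v)]^-,\tag{6}$$

where $[\,\cdot\,]^-$ denotes the polar cone. Note that (5) determines $p$ and $r$.

**Lemma 2.1 (truncation).** *Let $y_i=S(u_i)$ and $v_i=u_i+\Delta y_i$ for $i=1,2$, and put $e=y_1-y_2$. Let $\theta:\mathbb R\to\mathbb R$ be Lipschitz and nondecreasing with $\theta(0)=0$. Then $\langle v_2,\theta(e)\rangle\le0$ and*

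$$\int_\Omega\theta'(e)|\nabla e|^2dx-\langle v_2,\theta(e)\rangle\le\langle u_1-u_2,\theta(e)\rangle .$$

*Proof.* We may assume $0\le\theta'\le1$. The gradients of $y_1-\theta(e)$ and $y_2+\theta(e)$ are pointwise convex combinations of $\nabla y_1$ and $\nabla y_2$, so both functions lie in $M$. Hence $\langle v_2,\theta(e)\rangle\le0\le\langle v_1,\theta(e)\rangle$. Now test $u_1-u_2=-\Delta e+v_1-v_2$ with $\theta(e)$. ∎

The next result combines the usual density argument [12, 14] with separate variations of state and multiplier, as in [18].

**Proposition 2.2 (a multiplier rule).** *Let $(\bar u,\bar y)$ be a local minimizer of (2), and define $p$ and $r$ by (5). Then $p\in\mathcal K(\bar y,\bar v)$ and*

$$\langle r,z-\bar y\rangle\le0\quad\forall z\in F(\bar y,\bar v).\tag{7}$$

*In particular, $(\bar u,\bar y)$ is strongly stationary if $M$ is polyhedric at $(\bar y,\bar v)$.*

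*Proof.* For $h\in L^2(\Omega)$, local optimality gives

$$(p,h)\le\liminf_{t\to0^+}t^{-1}\langle j'(\bar y),S(\bar u+th)-\bar y\rangle .$$

The right-hand side is a Lipschitz function of $h\in H^{-1}(\Omega)$ that vanishes at $0$. Thus $p\in H_0^1(\Omega)$, and the inequality extends to all $h\in H^{-1}(\Omega)$.

If $h=v-\bar v$ with $v\in N_M(\bar y)$, then $S(\bar u+th)=\bar y$ for $0<t\le1$. Hence $\langle v-\bar v,p\rangle\le0$ for all such $v$, which means $p\in\mathcal K(\bar y,\bar v)$. If $h=-\Delta(z-\bar y)$ with $z\in F(\bar y,\bar v)$, then $S(\bar u+th)=\bar y+t(z-\bar y)$ for $0<t\le1$. This gives (7). ∎

## 3. The cheapest control of a state.

Fix $c\in\mathbb R$. We first show that the resolvent of the obstacle problem preserves the gradient constraint.

**Lemma 3.1 (invariance of $M$).** *Let $y\in M$ and $\varepsilon>0$. The unique solution $z\in O$ of*

$$c+\varepsilon^{-1}(y-z)\in-\Delta z+N_O(z)\tag{8}$$

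*belongs to $M$.*

*Proof.* For small $h\in\mathbb R^n$, put

$$D_hf:=f(\cdot+h)-f,\qquad\gamma_h(x):=\gamma(h)\int_0^1\psi(x+th)\,dt\ge0 .$$

Every $f\in M$ satisfies $D_hf\le\gamma_h$. Let $\varphi:=(D_hz-\gamma_h)^+\in H^1(\mathbb R^n)$. Since $D_h\rho^\pm\le\gamma_h$, both functions

$$z+\varphi=\max\{z,\ z(\cdot+h)-\gamma_h\},\qquad z-\varphi(\cdot-h)=\min\{z,\ (z+\gamma_h)(\cdot-h)\}$$

lie between $\rho^-$ and $\rho^+$ on $\mathbb R^n$. They therefore belong to $O$. We test (8) with both, translate the second inequality by $h$, and add. The terms containing $c$ cancel, leaving

$$\int_{\mathbb R^n}\nabla D_hz\cdot\nabla\varphi\,dx+\frac1\varepsilon\int_{\mathbb R^n}(D_hz-D_hy)\varphi\,dx\le0 .$$

The first integral equals $\int(|\nabla\varphi|^2-\varphi\Delta\gamma_h)\,dx$. It is nonnegative, since $\Delta\gamma_h\le0$ on $\operatorname{supp}\varphi\subset\overline\Omega\cup(\overline\Omega-h)$ for small $h$. The second integrand is at least $\varphi^2$. Thus $\varphi=0$.

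Passing to the limit in the difference quotients gives $\nabla z\cdot h\le\psi\gamma(h)$ a.e. for every $h$. Hence $\nabla z\in\psi K$ a.e. ∎

For $y\in S(L^2(\Omega))$, the set

$$\mathcal U(y):=\{u\in L^2(\Omega)\mid u+\Delta y\in N_M(y)\}$$

of controls producing $y$ is closed and convex. Let $u^y$ be its element closest to $c$. We will also use the condition

$$-\Delta\rho^-\le c\le-\Delta\rho^+\quad\text{in }\mathcal D'(\Omega).\tag{H}$$

Condition (H) holds for every $K$ if $\Omega$ is convex, $\psi$ is constant, and $c=0$. To see this, let $\psi\equiv1$ and $B:=\{\gamma\le1\}$. By (3), $\pm\rho^\pm(x)=\sup\{t\ge0\mid x\mp tB\subset\Omega\}$, and both of these functions are concave on $\Omega$.

Finally, call $\beta:\mathbb R\to[0,\infty]$ *admissible* if it is convex and lower semicontinuous with $\beta(0)=0$.

**Theorem 3.2 (the cheapest control).** *Let $y\in S(L^2(\Omega))$. Then the following hold:*

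1. *$u^y+\Delta y\in N_O(y)$.*
2. *$\int_\Omega\beta(u^y-c)\,dx\le\int_\Omega\beta(u-c)\,dx$ for all $u\in\mathcal U(y)$ and all admissible $\beta$.*
3. *Under (H), $u^y=-\Delta y$.*

*Proof.* We recover $u^y$ from Yosida approximations, as in the theory of monotone and completely accretive operators [1, 2]. Let $z_\varepsilon$ solve (8), and put

$$g_\varepsilon:=\varepsilon^{-1}(y-z_\varepsilon),\qquad v_\varepsilon:=c+g_\varepsilon+\Delta z_\varepsilon\in N_O(z_\varepsilon).$$

By Lemma 3.1, $z_\varepsilon\in M$. Hence $v_\varepsilon\in N_M(z_\varepsilon)$ and $z_\varepsilon=S(c+g_\varepsilon)$.

Let $u\in\mathcal U(y)$, and let $\beta$ be admissible with Lipschitz derivative. Lemma 2.1 with $\theta=\beta'(\cdot/\varepsilon)$ gives $(u-c-g_\varepsilon,\beta'(g_\varepsilon))\ge0$. By convexity,

$$\int_\Omega\beta(g_\varepsilon)\,dx\le\int_\Omega\beta(u-c)\,dx.\tag{9}$$

In particular, $\|g_\varepsilon\|\le\|u^y-c\|$. Along a sequence $\varepsilon\to0$, the functions $g_\varepsilon$ converge to some $g$, weakly in $L^2(\Omega)$ and strongly in $H^{-1}(\Omega)$. Thus $z_\varepsilon\to S(c+g)$ in $H_0^1(\Omega)$. On the other hand, $z_\varepsilon=y-\varepsilon g_\varepsilon\to y$ in $L^2(\Omega)$. Therefore $c+g\in\mathcal U(y)$, and $\|g\|\le\|u^y-c\|$ forces $c+g=u^y$.

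It follows that $v_\varepsilon\to u^y+\Delta y$ in $H^{-1}(\Omega)$. The graph of $N_O$ is closed, which proves assertion 1. For $\beta$ with Lipschitz derivative, assertion 2 follows from (9) by weak lower semicontinuity. A general admissible $\beta$ is the increasing limit of its Moreau envelopes, so monotone convergence applies.

Under (H), $\rho^+$ is a supersolution and $\rho^-$ a subsolution of $z-\varepsilon\Delta z=y+\varepsilon c$. The solution of this equation in $H_0^1(\Omega)$ thus lies in $O$, and so it equals $z_\varepsilon$. Hence $v_\varepsilon=0$, which proves assertion 3. ∎

**Corollary 3.3 (local minimizers solve an obstacle problem).** *Let $u_d\equiv c$, let $\beta$ be admissible, and let $(\bar u,\bar y)$ be a local minimizer, with finite value, of*

$$\min\ J_\beta(u,y):=J(u,y)+\int_\Omega\beta(u-c)\,dx\quad\text{s.t.}\quad u\in L^2(\Omega),\ y=S(u).\tag{10}$$

*Then $\bar u=u^{\bar y}$ and $\bar v\in N_O(\bar y)$. Under (H), $\bar v=0$.*

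*Proof.* On the segment from $\bar u$ to $u^{\bar y}$, the state is constant and $J_\beta$ is convex. If $\bar u\ne u^{\bar y}$, then $J_\beta$ is strictly smaller at $u^{\bar y}$, by the definition of $u^{\bar y}$ and assertion 2 of Theorem 3.2. This contradicts local optimality. Assertions 1 and 3 give the rest. ∎

Problem (10) contains (2), constant control bounds $u_a\le u\le u_b$ with $u_a\le c\le u_b$, and the cost $\|u-c\|_{L^1}$.

## 4. Polyhedricity at obstacle normals: The planar case.

We first record the structure of obstacle normals in any dimension.

**Lemma 4.1 (obstacle normals).** *Let $y\in M$, $v\in N_O(y)$, and $E^\pm:=\{x\in\Omega\mid y(x)=\rho^\pm(x)\}$. Then $v=v^+-v^-$ with nonnegative Radon measures $v^\pm$ on $\Omega$ supported in $E^\pm$, and*

$$\langle v,d\rangle=-\int_\Omega|d|\,\mathrm d|v|\quad\forall d\in R_M(y).\tag{11}$$

*In particular, $F(y,v)=\{z\in M\mid z=y\text{ on }\operatorname{supp}v\}$.*

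*Proof.* The sets $E^\pm$ are disjoint and relatively closed. If $0\le\varphi\in C_0^\infty(\Omega\setminus E^\mp)$, then $y\mp t\varphi\in O$ for small $t>0$, so $\pm\langle v,\varphi\rangle\ge0$. This proves the decomposition.

Any $d\in R_M(y)$ is Lipschitz, vanishes outside $\Omega$, and satisfies $\pm d\le0$ on $E^\pm$. The functions $d_\varepsilon:=\operatorname{sign}(d)(|d|-\varepsilon)^+$ have compact support in $\Omega$, so mollification gives $\langle v,d_\varepsilon\rangle=-\int|d_\varepsilon|\,\mathrm d|v|$. Letting $\varepsilon\to0$ yields (11). ∎

**Theorem 4.2 (planar polyhedricity).** *Let $n=2$, $y\in M$, and $v\in N_O(y)$. Then $M$ is polyhedric at $(y,v)$.*

The idea is to surround the support of $v$ by small circles on which a radial direction is nearly zero, and then to discard the direction inside these circles.

*Proof.* The constraint is pointwise in the gradient, so we have the following rule:

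$$d\in R_M(y),\quad\hat d\in H_0^1(\Omega),\quad\nabla\hat d(x)\in\{0,\nabla d(x)\}\ \text{a.e.}\quad\Longrightarrow\quad\hat d\in R_M(y).\tag{12}$$

We also use that if a Lipschitz function $f$ vanishes on the boundary of a set $G$, then $f1_G$ is Lipschitz with gradient $1_G\nabla f$.

*Step 1: reduction to one sign.* Let $d\in\mathcal K(y,v)$. By (12) and the continuity of truncation in $H_0^1(\Omega)$, both $\max\{d,0\}$ and $\min\{d,0\}$ lie in $T_M(y)$. Their pairings with $v$ are nonpositive and add up to zero, so both lie in $\mathcal K(y,v)$. The two signs are symmetric, and we may assume $d\le0$.

Choose $d_k\in R_M(y)$ with $d_k\le0$, $d_k\to d$ in $H_0^1(\Omega)$, and $\|\nabla d_k\|\le L$. Then $d_k=0$ on $E^-$, and (11) gives

$$\int_\Omega|d_k|\,\mathrm dv^+\to0.\tag{13}$$

*Step 2: connection to the boundary.* Since $\partial\Omega$ is Lipschitz, there is $\varepsilon_0>0$ such that every component of $\mathbb R^2\setminus\Omega$ has diameter greater than $2\varepsilon_0$. Fix $\varepsilon\in(0,\varepsilon_0)$.

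Suppose that $x\in E^+$ and $d_k(x)>-\varepsilon$. Let $G$ be the component of the open set $\{d_k>-\varepsilon\}\subset\mathbb R^2$ that contains $x$. If $G\subset\Omega$, then $(d_k+\varepsilon)1_G\in R_M(y)$ by (12). This function is positive at $x$, which contradicts $y(x)=\rho^+(x)$. Hence $G$ meets $\mathbb R^2\setminus\Omega$. As $d_k$ vanishes there, $G$ contains a whole component of that set. Thus $\operatorname{diam}G>2\varepsilon$.

*Step 3: choice of circles.* Choose $\delta\in(0,\varepsilon)$ with $2\pi L^2<\varepsilon^2\log(\varepsilon/\delta)$. Cover the bounded set $\operatorname{supp}v^+$ by finitely many open discs $B_\delta(x_i)$ centered in it. Each disc has positive $v^+$-measure. By (13), we may fix $k$ such that $\|d_k-d\|\le\varepsilon$ and each disc contains a point of $E^+$ where $d_k>-\varepsilon$. By Step 2, every circle $\partial B_s(x_i)$ with $\delta<s<\varepsilon$ then contains a point where $d_k>-\varepsilon$.

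The Cauchy–Schwarz inequality on circles gives the Courant–Lebesgue estimate

$$\int_\delta^\varepsilon\Big(\operatorname*{osc}_{\partial B_s(x_i)}d_k\Big)^2\frac{ds}{s}\le2\pi L^2 .$$

So for each $i$ there is $s_i\in(\delta,\varepsilon)$ for which the oscillation is at most $\varepsilon$. With $D_i:=B_{s_i}(x_i)$, the function $f:=\min\{d_k+2\varepsilon,0\}$ vanishes on every circle $\partial D_i$.

*Step 4: removal.* Put

$$f_i:=f\,1_{D_i\setminus(D_1\cup\dots\cup D_{i-1})},\qquad\hat d:=f-\sum_if_i .$$

By (12), $\hat d\in R_M(y)$, and $\|\nabla\hat d\|\le L$. Since $\hat d$ vanishes on $\operatorname{supp}v^+$ and on $E^-$, (11) gives $\langle v,\hat d\rangle=0$.

Each $f_i$ belongs to $H_0^1(D_i)$, so $\|f_i\|\le2\varepsilon\|\nabla f_i\|$. The $f_i$ live on disjoint sets, whence $\|f-\hat d\|\le2\varepsilon L$. Altogether,

$$\|\hat d-d\|\le\varepsilon\,(1+2|\Omega|^{1/2}+2L).$$

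As $\varepsilon\to0$, the functions $\hat d$ converge to $d$ weakly in $H_0^1(\Omega)$. The cone $R_M(y)\cap\{v\}^\perp$ is convex, so $d$ lies in its strong closure. ∎

*Remark 4.3 (the role of the dimension).* Theorem 4.2 is false for $n\ge3$. Let $\Omega$ and $K$ be unit balls, $\psi\equiv1$, and $y=\min\{1-|x|,\frac12\}$. Points of the unit sphere have zero capacity, so there is a nonzero $H^1$-function $f\ge0$ on the sphere that vanishes on a dense open set $G$. Let $v$ be the characteristic function of $\{\frac12<|x|<1,\ x/|x|\in G\}$, which is an obstacle normal. Put $d=-\eta(|x|)f(x/|x|)$, where $\eta$ is Lipschitz, vanishes near $0$, and satisfies $\eta(s)=1-s$ for $s\ge\frac12$.

For smooth positive $f$, this formula gives a radial direction. Hence $d\in\mathcal K(y,v)$ by approximation. By continuity, however, every element of $R_M(y)\cap\{v\}^\perp$ vanishes for $|x|\ge\frac12$.

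## 5. Strong stationarity and hidden convexity.

We can now prove our main results.

**Theorem 5.1 (strong stationarity).** *Let $u_d\equiv c$, and suppose that $n=2$ or that (H) holds. Let $(\bar u,\bar y)$ be a local minimizer of (2). Then the following hold:*

1. *$M$ is polyhedric at $(\bar y,\bar v)$.*
2. *$S:H^{-1}(\Omega)\to H_0^1(\Omega)$ is Hadamard directionally differentiable at $\bar u$, with derivative given by (4).*
3. *$(\bar u,\bar y)$ is strongly stationary.*

*Assertions 1 and 2 also hold at local minimizers of (10) with finite value.*

*Proof.* By Corollary 3.3, $\bar v\in N_O(\bar y)$. If $n=2$, assertion 1 is Theorem 4.2. Under (H) we have $\bar v=0$, and assertion 1 is the definition of $T_M(\bar y)$. Assertion 2 follows from the Mignot–Haraux theorem, and assertion 3 from Proposition 2.2. ∎

Taking $j=0$ shows that, in the plane, (4) holds at every constant load. This covers the classical torsion problem with an arbitrary convex yield set.

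**Theorem 5.2 (hidden convexity).** *Let $u_d\equiv c$, let (H) hold, let $j$ be convex, and let $\beta$ be admissible. Then (10) has exactly one local minimizer with finite value. It is the global minimizer, and it is the unique solution of the convex program*

$$\min\ J_\beta(u,y)\quad\text{s.t.}\quad u\in L^2(\Omega),\quad-\Delta y=u,\quad y\in M.\tag{14}$$

*If $\beta=0$, it is also the only strongly stationary point.*

*Proof.* Every feasible point of (14) is feasible for (10). Conversely, if $(u,y)$ is feasible for (10), then by Theorem 3.2 the pair $(u^y,y)$ is feasible for (14) and $J_\beta(u^y,y)\le J_\beta(u,y)$. Taking $u=c$ shows that (14) has a feasible point with finite value.

As a function of $u$, the objective of (14) is strictly convex and lower semicontinuous. It is coercive because $j$ has an affine minorant. Hence (14) has a unique solution, and by the comparison above this solution minimizes (10) globally. By Corollary 3.3, any local minimizer of (10) with finite value is feasible for (14). It is then a local, and hence the global, minimizer of (14).

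Finally, let $\beta=0$ and let $(\bar u,\bar y)$ satisfy (5) and (6). For $u\in\mathcal U(\bar y)$, we have $u-\bar u\in N_M(\bar y)-\bar v$, and so

$$\alpha(\bar u-c,u-\bar u)=-\langle u-\bar u,p\rangle\ge0 .$$

Thus $\bar u=u^{\bar y}$. Consequently $\bar v=0$ and $r\in N_M(\bar y)$. For $(u,y)$ feasible in (14), convexity now gives

$$J(u,y)-J(\bar u,\bar y)\ge\langle j'(\bar y)+\Delta p,y-\bar y\rangle=-\langle r,y-\bar y\rangle\ge0 .\qquad∎$$

Problem (14) is a control problem for the Poisson equation with a gradient state constraint. See [5, 10] for the analysis and discretization of this class.

We next make the conditions pointwise. Let $u_d\equiv c$, and let $(\bar u,\bar y)$ be a local minimizer of (2). By Lemma 4.1, the face $F:=F(\bar y,\bar v)$ is closed under maxima and minima. Being compact, it has a largest element $\phi^+$ and a smallest element $\phi^-$. The open set

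$$\Omega^*:=\{\phi^-<\phi^+\}\subset\Omega\setminus\operatorname{supp}\bar v$$

is the region in which $\bar v$ does not determine the state. Under (H), $\Omega^*=\Omega$.

**Proposition 5.3 (explicit conditions).** *Let $n\le3$ and $u_d\equiv c$, and let $(\bar u,\bar y)$ be a local minimizer of (2). Then $\bar y\in C^1(\Omega^*)$, and there are $p\in H_0^1(\Omega)$ and an $\mathbb R^n$-valued Radon measure $\mu$ on $\Omega^*$ such that*

$$\begin{aligned}
&\alpha(\bar u-c)+p=0,\qquad\bar v=\bar u+\Delta\bar y\in N_O(\bar y),\qquad\langle\bar v,p\rangle=0,\\
&j'(\bar y)+\Delta p-\operatorname{div}\mu=0\quad\text{in }\mathcal D'(\Omega^*),\\
&\nabla p\in T_{\psi K}(\nabla\bar y)\ \text{ a.e. in }\Omega,\qquad\frac{\mathrm d\mu}{\mathrm d|\mu|}\in N_{\psi K}(\nabla\bar y)\quad|\mu|\text{-a.e.}
\end{aligned}$$

*If $n=2$ or (H) holds, then moreover $\mathcal K(\bar y,\bar v)=T_M(\bar y)\cap H_0^1(\Omega^*)$, so that $p\in H_0^1(\Omega^*)$.*

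*Proof.* Take $p$ and $r$ from Proposition 2.2. The first line is then already known. The condition on $\nabla p$ holds for radial directions and passes to the limit along an a.e. convergent subsequence. In $\Omega^*$ we have $-\Delta\bar y=\bar u\in H^1(\Omega)\subset L^6(\Omega)$, so $\bar y\in C^1(\Omega^*)$.

For $z\in F$, the Lipschitz function $z-\bar y$ vanishes outside $\Omega^*$. Conversely, $\bar v$ annihilates $H_0^1(\Omega^*)$. Thus $F=M\cap(\bar y+H_0^1(\Omega^*))$, and the last assertion follows from Theorem 5.1.

To construct $\mu$, let $z_\varepsilon$ minimize

$$\frac12\|\nabla(z-\bar y)\|^2-\langle r,z-\bar y\rangle+\frac1{2\varepsilon}\int_\Omega\operatorname{dist}(\nabla z,\psi K)^2dx$$

over $\bar y+H_0^1(\Omega^*)$. The minimal value is nonpositive. Hence $z_\varepsilon$ is bounded, its weak cluster points as $\varepsilon\to0$ lie in $F$, and (7) gives $z_\varepsilon\to\bar y$ strongly.

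Put $\mu_\varepsilon:=\varepsilon^{-1}(\nabla z_\varepsilon-\Pi_{\psi K}\nabla z_\varepsilon)$, where $\Pi$ is the Euclidean projection. The Euler–Lagrange equation shows that $-\operatorname{div}\mu_\varepsilon\to r$ in $H^{-1}(\Omega^*)$. Since $\psi\gamma(\mu_\varepsilon)\le\mu_\varepsilon\cdot\nabla z_\varepsilon$, we obtain

$$\limsup_{\varepsilon\to0}\int_\Omega\big(\psi\gamma(\mu_\varepsilon)-\mu_\varepsilon\cdot\nabla z\big)dx\le\langle r,\bar y-z\rangle\quad\forall z\in F,\tag{15}$$

and the integrand is nonnegative.

Given $x\in\Omega^*$, choose $\kappa\in(\phi^-(x),\phi^+(x))$. The function $z=\max\{\phi^-,\min\{\kappa,\phi^+\}\}$ lies in $F$ and is constant near $x$. So (15) bounds $\mu_\varepsilon$ in $L^1$ near $x$, and a subsequence converges locally weakly* to a measure $\mu$ with $-\operatorname{div}\mu=r$ in $\Omega^*$.

Finally, (15) with $z=\bar y$ gives $\int\varphi\,(\psi\xi-\nabla\bar y)\cdot\mathrm d\mu\le0$ for all $\xi\in K$ and all continuous $\varphi\ge0$ with compact support in $\Omega^*$. Letting $\xi$ run through a countable dense subset of $K$ proves the condition on $\mu$. ∎

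For the maximum norm, the last line of the system says that $\pm\partial_ip\le0$ and $\pm\mu_i\ge0$ on $\{\partial_i\bar y=\pm\psi\}$, with $\mu_i=0$ elsewhere. For the Euclidean norm, it says that $\nabla\bar y\cdot\nabla p\le0$ on the active set, and that $\mu$ is $\nabla\bar y$ times a nonnegative measure carried by that set.

## 6. A counterexample with a nonconstant reference control.

We call $q\in K$ a *vertex* if there is $\nu\in\mathbb R^n$ with

$$\nu\cdot(\xi-q)\ge|\xi-q|\quad\forall\xi\in K.\tag{16}$$

Every polytope has a vertex in this sense.

**Theorem 6.1 (failure of strong stationarity).** *Let $n\ge2$ and $\psi\equiv1$, and let $K$ have a vertex. There is $\alpha_0>0$ with the following property. For all $\alpha\in(0,\alpha_0]$ and $\varepsilon>0$, there exist $y_d\in C_0^\infty(\Omega)$ and $u_d\in L^2(\Omega)$ with $\|u_d\|\le\varepsilon$ such that (2), with $j(y)=\frac12\|y-y_d\|^2$, has a unique global minimizer, and this minimizer is not strongly stationary. In particular, $M$ is not polyhedric.*

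We will build a multiplier that makes the state rigid on many small islands. The islands form chains, and the chains impose an inequality between the values of the state in two distant regions. They are so thin that the critical cone does not detect this inequality.

### 6.1. A reference state.

Assume $0\in\Omega$, and fix $\varrho>0$ with $\overline B_{2\varrho}(0)\subset K$. Put

$$K_0:=\operatorname{conv}(\{q\}\cup\overline B_\varrho(0)),\qquad\mathcal C:=\mathbb R_+(\overline B_\varrho(0)-q).$$

Adding a sufficiently small element of $\mathcal C$ to an element of $K_0$ gives an element of $K$. Indeed, the sum has the form $(\vartheta-t)q+(1-\vartheta)\xi'+t\xi$ with $|\xi|,|\xi'|\le\varrho$, $\vartheta\in[0,1]$, and small $t\ge0$. This is a convex combination if $t\le\vartheta$, and it has norm at most $2\varrho$ otherwise. We call a smooth function $w$ on $\mathbb R^n$ *increasing* if $\nabla w\in\mathcal C$ everywhere.

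Choose $0\le\phi\in C_0^\infty(\Omega)$ with $\phi(0)>0$ and $|\nabla\phi|\le\varrho$. Let $\eta$ be the standard mollifier with small radius, and set

$$y_0:=\eta*\max\{-\phi,\min\{q\cdot x,\phi\}\}\in C_0^\infty(\Omega).$$

Then $y_0=q\cdot x$ near $0$. The quotient $\Delta\eta/\eta$ is bounded below on $\{\eta>0\}$, so $\eta+\tau_0\Delta\eta$ is a probability density for some $\tau_0>0$. The gradients of $y_0$ and $y_0+\tau_0\Delta y_0$ therefore take values in $K_0$.

Fix $\chi\in C_0^\infty(\Omega)$ equal to $1$ near $\operatorname{supp}y_0$. By the above, there is $\varepsilon_1>0$ such that

$$y_0+\chi w\in M\quad\text{and}\quad y_0+\tau_0\Delta y_0+\chi w\in M\tag{17}$$

for every increasing $w$ with $\|w\|_{C^1}\le\varepsilon_1$.

By (16), $-q\cdot\nu>0$. So there are linear coordinates $s_1,\dots,s_n$ such that $s_n$ is a positive multiple of $-q\cdot x$ and $\partial_\nu:=\nu\cdot\nabla$ is a positive multiple of $\partial/\partial s_n$. Since $-q\in\operatorname{int}\mathcal C$, we may scale $s_1$ so that

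$$a:=s_n-s_1\quad\text{and}\quad b:=s_n+s_1$$

are increasing. After multiplying all coordinates by a large constant, $y_0=q\cdot x$ on $Q:=\{\max_i|s_i|<8\}$. Gradients, distances, and integrals still refer to the original variables.

### 6.2. State, multiplier, and a critical direction.

Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. Let $\Theta$ be smooth and nondecreasing, with $\Theta(t+1)=\Theta(t)+1$ and $\Theta=0$ on $[-\frac14,\frac14]$. For $k\ge1$, put $h_k:=8^{-k}$, $\ell_k:=h_k/4$, and

$$\zeta_k^-:=\zeta(s_n/h_k-1),\qquad\zeta_k^+:=\zeta(s_n/h_k-3),\qquad g_k:=\zeta\big(-\ell_k\Theta(b/\ell_k)-3\big).$$

The staircase $g_k$ is nonincreasing in $b$. It is locally constant where $\operatorname{dist}(b,I_k)<\ell_k/4$, with

$$I_k:=(-\infty,-4]\cup\ell_k\mathbb Z\cup[-3,\infty).$$

The construction depends on positive parameters $m_k$ $(k\ge0)$, $\delta_k$, and $\sigma_k$ $(k\ge1)$, which will be fixed in this order. We require $\delta_{k+1}\le\delta_k\le h_k/16$. Define

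$$w_k:=\zeta(a/\delta_k)\big[\zeta_k^-(1-g_k)+\zeta_k^+g_k\big],\qquad w:=\sum_{k\ge1}\sigma_kw_k,\qquad\bar y:=y_0+\chi w .$$

The bracket is nonnegative, and its gradient

$$(1-g_k)\nabla\zeta_k^-+g_k\nabla\zeta_k^+-(\zeta_k^--\zeta_k^+)\nabla g_k$$

lies in $\mathcal C$. Hence $w_k$ is increasing. We always take the $\sigma_k$ so small that $w$ is smooth, $\|w\|_{C^1}\le\varepsilon_1/2$, and $\|\Delta(\chi w)\|\le\varepsilon/2$. Then $\bar y\in M$ by (17).

The islands are the components of the disjoint open sets

$$U_0:=Q\cap\{a<0\},\qquad U_k:=Q\cap\{2h_k<s_n<3h_k,\ a>\delta_k,\ \operatorname{dist}(b,I_k)<\ell_k/4\}.$$

We have $w=0$ on $U_0$, and $w=\sigma_k(1-g_k)+\sum_{i>k}\sigma_i$ on $U_k$ for $k\ge1$. Thus $\nabla\bar y=q$ on $U:=\bigcup_{k\ge0}U_k$. Put

$$\lambda:=\sum_{k\ge0}m_k\operatorname{dist}(\cdot,\mathbb R^n\setminus U_k)^{2/3},\qquad\bar v:=\partial_\nu\lambda,\qquad\bar u:=-\Delta\bar y+\bar v .$$

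Each $U_k$ has finitely many components, their number does not depend on $\delta_k$, and all of them are convex. In a convex subset of $Q$, the points within distance $t$ of the boundary have measure at most $Ct$. So the $k$th distance power lies in $H_0^1(\Omega)$, with a norm bound independent of $\delta_k$.

We now fix the $m_k$ so small that $\lambda\in H_0^1(\Omega)$ and $\|\bar v\|\le\varepsilon/2$ for all permitted $\delta_k$. For $y\in M$, (16) gives

$$\langle\bar v,y-\bar y\rangle=-\int_U\lambda\,\nu\cdot(\nabla y-q)\,dx\le0 .$$

Hence $\bar y=S(\bar u)$.

Let $Q_1$ and $Q_2$ be the closed cubes of side $\frac12$, in the coordinates $s$, centered at $(-6,0,\dots,0,-1)$ and $(1,0,\dots,0,-1)$. Choose smooth probability densities $\varphi_i$ supported in $Q_i$, and put $r_0:=\varphi_1-\varphi_2$.

**Lemma 6.2 (a critical direction).** *There is $d\in\mathcal K(\bar y,\bar v)$ with $\langle r_0,d\rangle=1$.*

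*Proof.* Put $D:=\zeta(a-3)$ and

$$d_k:=D+\sum_{i\le k}(\zeta_i^--\zeta_i^+)(g_i-D).$$

The summands are supported in the disjoint slabs $h_i\le s_n\le4h_i$. There $|g_i-D|\le Ch_i$, because $a+b=2s_n$. Also $|\nabla g_i|\le C$ and $|\nabla\zeta_i^\pm|\le C/h_i$. So the $d_k$ are uniformly Lipschitz and converge uniformly to a function $d_\infty$.

We claim that $d_k+\sum_{i\le k}w_i$ is increasing. On $\{a<3\}$ this holds because $d_k=0$. On $\{a>1\}$ the function equals $D+\sum_{i\le k}[\zeta_i^-(1-D)+\zeta_i^+D]$, and its gradient is

$$\Big(1-\sum_{i\le k}(\zeta_i^--\zeta_i^+)\Big)\nabla D+\sum_{i\le k}\big[(1-D)\nabla\zeta_i^-+D\nabla\zeta_i^+\big]\in\mathcal C .$$

Therefore $w+td_k$ is increasing for $0<t\le\min_{i\le k}\sigma_i$. By (17), $\chi d_k\in R_M(\bar y)$, and the weak limit $d:=\chi d_\infty$ lies in $T_M(\bar y)$.

Since $d=0$ on $U_0$ and $d=g_k$ on $U_k$, we have $\nabla d=0$ on $U$. Hence $\langle\bar v,d\rangle=0$. Finally, $d=1$ on $Q_1$ and $d=0$ on $Q_2$. ∎

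### 6.3. Rigidity of the chains.

**Lemma 6.3 (the hidden inequality).** *For each $k\ge1$ there are $t_k,C_k>0$, independent of all $\delta_i$ and $\sigma_i$, with the following property. If $u\in L^2(\Omega)$ and $t:=\|u-\bar u\|_{L^1}\in(0,t_k]$, then $e:=S(u)-\bar y$ satisfies*

$$\langle r_0,e\rangle\le\sum_{i\ge k}\sigma_i+C_k\,t\,(\delta_k+t^{3/2}).$$

*Proof.* For $e^-<e^+$, let $\theta$ be the truncation to $[e^-,e^+]$, shifted so that $\theta(0)=0$. Then $|\theta|\le e^+-e^-$, and Lemma 2.1 gives

$$\int_\Omega\big(|\nabla\theta(e)|^2+\lambda\,\partial_\nu\theta(e)\big)dx\le t\,(e^+-e^-).\tag{18}$$

By (16), $\partial_\nu e\ge|\nabla e|$ a.e. on $U$. In particular, both terms of the integrand are nonnegative.

*Step 1: the islands are rigid.* Let $x\in U_i$ have distance at least $\kappa>0$ from $\partial U_i$. Let $B$ be the ball about $x$ with radius $\omega:=\kappa/(2+4|\nu|)$. The inequality $\partial_\nu e\ge|\nabla e|$ on $B_{\kappa/2}(x)$ implies

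$$e(x'-2\omega\nu)\le e(x'')\le e(x'+2\omega\nu)\quad\forall x',x''\in B .$$

Suppose that $e^-:=\inf_Be<e^+:=\sup_Be$. Then $\theta(e)$ increases by $e^+-e^-$ along each segment $[x'-2\omega\nu,x'+2\omega\nu]$ with $x'\in B$. On these segments, $\lambda\ge m_i(\kappa/2)^{2/3}$. By Fubini's theorem and (18), $t$ is then at least a positive number that depends only on $m_i$, $\kappa$, and $\nu$. For smaller $t$, the function $e$ is constant near $x$.

We apply this to the compact sets

$$\begin{aligned}X_0&:=\{\max_i|s_i|\le7,\ a\le-1\}\subset U_0,\\X_k&:=\{\max_i|s_i|\le7,\ |s_n-\tfrac52h_k|\le\tfrac14h_k,\ a\ge\tfrac18h_k,\ b\in I_k\}\subset U_k .\end{aligned}$$

Their distances from $\partial U_0$ and $\partial U_k$, respectively, are bounded below independently of $\delta_k$. This yields $t_k$ such that, for $t\le t_k$, the function $e$ is constant on $X_0$ and on each component of $X_k$.

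*Step 2: along the chain.* With $N=1/\ell_k$, the components of $X_k$ are convex sets $P_0,\dots,P_N$. They are given by $b\le-4$ for $P_0$, by $b=-4+i\ell_k$ for $P_i$ with $0<i<N$, and by $b\ge-3$ for $P_N$.

On $Q$, the function $W:=w+e=S(u)-q\cdot x$ is nondecreasing in $s_n$ by (16). It is constant on each $P_i$. From every point of $Q_1$, increasing $s_n$ leads to $P_0$. From a point of $P_i$ with $s_n=\frac52h_k$ and $b=-4+i\ell_k$, increasing $s_n$ by $\ell_k$ leads to $P_{i+1}$. Hence $W\le W|_{P_N}$ on $Q_1$.

Now $w=0$ on $Q_1$, $w=\sum_{i\ge k}\sigma_i$ on $P_N$, and $Q_2\subset X_0$. With $e^+:=e|_{P_N}$ and $e^-:=e|_{X_0}$, we obtain

$$\langle r_0,e\rangle\le\sum_{i\ge k}\sigma_i+e^+-e^- .$$

*Step 3: the last link.* We may assume $e^+>e^-$. The column

$$Z:=\{\max_i|s_i|\le7,\ \tfrac94h_k\le s_1\le\tfrac{19}8h_k,\ s_1-1\le s_n\le\tfrac52h_k\}$$

has its bottom in $X_0$ and its top in $P_N$. On $Z$, the function $\lambda$ is at least a positive multiple of $\operatorname{dist}(a,[0,\delta_k])^{2/3}$, with a factor independent of $\delta_k$. Consequently,

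$$|Z\cap\{\lambda<\tau\}|\le C_k'(\delta_k+\tau^{3/2})\quad\forall\tau>0 .$$

Let $f:=\partial_\nu\theta(e)$, where $\theta$ is the truncation associated with $[e^-,e^+]$. By Fubini's theorem, $\int_Zf\,dx=A_k(e^+-e^-)$ with a geometric constant $A_k>0$. Put $\tau:=2t/A_k$. Then (18) yields

$$t\,(e^+-e^-)\le\int_Z\Big((\tau-\lambda)f-\frac{f^2}{|\nu|^2}\Big)dx\le\frac{|\nu|^2\tau^2}{4}\,|Z\cap\{\lambda<\tau\}| .$$

The second inequality uses $f\ge0$ on $\{\lambda\ge\tau\}$. Dividing by $t$ gives $e^+-e^-\le C_kt(\delta_k+t^{3/2})$. ∎

*Proof of Theorem 6.1.* Decrease the $t_k$ so that $t_k\downarrow0$ and $C_kt_k^{1/2}\le1$. Then choose the $\delta_k$ with $C_k\delta_k\le t_{k+1}$, and finally the $\sigma_k$ with $\sum_{i\ge k}\sigma_i\le t_{k+1}^2$. For $t_{k+1}<t\le t_k$, Lemma 6.3 gives $\langle r_0,e\rangle\le3t^2$. For $t>t_1$, we use the boundedness of $M$. Hence there is $C_*>0$ with

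$$\langle r_0,S(u)-\bar y\rangle\le C_*\|u-\bar u\|^2\quad\forall u\in L^2(\Omega).\tag{19}$$

Let $0<\alpha\le\alpha_0:=\tau_0^2/2$, and put

$$p:=\alpha\Delta y_0,\qquad r:=\frac{\alpha}{8C_*}r_0,\qquad u_d:=\bar u+\Delta y_0,\qquad y_d:=\bar y+\Delta p+r .$$

Then (5) holds and $y_d\in C_0^\infty(\Omega)$. Moreover, $u_d=\bar v-\Delta(\chi w)$ has norm at most $\varepsilon$.

Let $u\in L^2(\Omega)$, $y=S(u)$, $v=u+\Delta y$, and $e=y-\bar y$. Since $p=0$ on $Q$, we have $\langle\bar v,p\rangle=0$. Expanding the squares therefore gives

$$J(u,y)-J(\bar u,\bar y)=\frac12\|e\|^2+\frac\alpha2\|u-\bar u\|^2-\langle r,e\rangle-\langle v,p\rangle .$$

By (17), $\bar y+\tau_0\Delta y_0\in M$. Hence

$$\tau_0\langle v,\Delta y_0\rangle\le\langle v,e\rangle\le\langle v-\bar v,e\rangle\le(u-\bar u,e).$$

Young's inequality and $\alpha\le\alpha_0$ now give $\langle v,p\rangle\le\frac12\|e\|^2+\frac\alpha4\|u-\bar u\|^2$. Together with (19), this shows that

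$$J(u,y)\ge J(\bar u,\bar y)+\frac\alpha8\|u-\bar u\|^2 .$$

So $(\bar u,\bar y)$ is the unique global minimizer. The multiplier $r$ is determined by (5), and $r\notin[\mathcal K(\bar y,\bar v)]^-$ by Lemma 6.2. Thus strong stationarity fails. By Proposition 2.2, $M$ is not polyhedric at $(\bar y,\bar v)$. ∎

*Remark 6.4 (consequences).* For $K=[-1,1]^n$, the sign conditions in [12, Proposition 5.7] imply $r\in[\mathcal K(\bar y,\bar v)]^-$, so that explicit system fails as well. Adding a term $\operatorname{div}(\lambda\nabla p)$ to the adjoint equation does not help, because $p$ vanishes on $Q$ and $\lambda$ vanishes outside $Q$. The construction also applies on convex domains. There the necessity of strong stationarity, valid for $u_d=0$ by Theorem 5.1, is lost for reference controls that are arbitrarily small in $L^2(\Omega)$.
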